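\documentclass{article}
\usepackage{fullpage,parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\clip}{\mathrm{clip}}
\newcommand{\LMO}{\mathrm{LMO}}
\newcommand{\E}{\mathbb E}
\newcommand{\kb}{k_{\rm b}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf Why Does Private Muon Converge?\\ A Short Proof via Pointwise Unclipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private training clips each per-example gradient, which biases the gradient estimate.
Gaponov, Malinovsky, Shulgin, and Richt\'arik proved that differentially private Muon, and its analogue in any norm, still converges to a neighborhood of stationarity under bounded centered variance.
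Their proof rests on a case analysis of the mean and variance of a clipped gradient.
We give a short proof that uses neither quantity.
Its only lemma is deterministic: after rescaling, a single clipped gradient is a multiple of the true gradient, plus the original unclipped noise, plus a small remainder.
The usual analysis of normalized momentum then applies.
We recover the full theorem under the same hypotheses, with smaller constants and one error term fewer.
\end{abstract}

\section{Introduction}

The Muon optimizer \citep{jordan2024} feeds a momentum buffer to a linear minimization oracle (LMO) over the spectral-norm ball.
Other norms give normalized SGD, sign descent, and Scion \citep{pethick2025}.
With unbiased gradients these methods have a short analysis, going back to \citet{cutkosky2020}: write the momentum as the current gradient plus drift plus averaged noise, and telescope.

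Differential privacy (DP) requires clipping each example before averaging and adding Gaussian noise \citep{abadi2016}, so the estimate is no longer unbiased.
\citet[Theorem~1]{gaponov2026} obtained a convergence bound for the resulting method, DP-Muon, with a fixed clipping threshold and no bound on the gradients.
Their insight is that the \emph{expected} clipped gradient is close to a positive multiple of the true gradient, and that an LMO ignores positive multiples.
To use it, they bound the bias of a clipped gradient in five cases, bound its variance in a separate argument, and then track a moving average of the resulting multipliers.
We show that the distribution of the clipped gradient need not be studied at all.

\paragraph{Key observation: clipping can be undone one example at a time.}
Write $\clip_c(v)=v/s(v)$, where $s(v):=\max\{1,\|v\|_2/c\}$.
For \emph{any} two vectors $g$ and $\xi$, we have (Lemma~\ref{lem:unclip})
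\begin{equation}
\label{eq:key}
    s(g)\,\clip_c(g+\xi)=\lambda g+\xi+r,
    \qquad \tfrac12\le\lambda\le\tfrac32,
    \qquad \|r\|_2\le\min\Bigl\{\|\xi\|_2,\frac{2\|\xi\|_2^2}{c}\Bigr\}.
\end{equation}
Take $g$ to be the true gradient and $\xi$ the sampling noise.
The multiplier $\lambda$ depends on the sample, but the LMO discards it, so we need only its range.
The remainder $r$ is already of the size of the clipping floor, so the triangle inequality suffices for it.
Cancellation is needed only for $\xi$, whose mean and variance are given by assumption.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Pointwise unclipping.} We prove~\eqref{eq:key} in a few lines. It replaces both the bias lemma and the variance lemma of the original proof.
\item \textbf{A short proof of convergence.} We derive the theorem of \citet{gaponov2026} for every norm and their whole parameter range (Theorem~\ref{thm:main}). Beyond elementary facts, the proof imports only Gaussian concentration, which theirs also uses.
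\item \textbf{A by-product.} Their stepsize restriction can be dropped, at the cost of larger constants and a norm-equivalence factor in one term (Proposition~\ref{prop:free}).
\end{itemize}

\paragraph{Closest work.}
The theorem and the view of clipping as a rescaling belong to \citet{gaponov2026}.
We also follow them in separating the momentum into signal, drift, residual, and noise, in bounding rescaled noise recursively, and in treating the privacy noise and the run-in.
\citet[Propositions~1 and~3]{bhusal2026} write a clipped batch mean as a rescaled batch mean plus a covariance residual of second order.
That identity is deterministic and is the nearest relative of~\eqref{eq:key} that we know.
The argument here needs more: a bounded range for the multiplier, and a remainder that stays small after multiplication by $s(g)$.

\section{Setup and Algorithm}

Let $f=\frac1n\sum_{i=1}^nf_i$ be defined on a finite-dimensional Euclidean space $\mathcal X$, equipped with a further norm $\|\cdot\|$ whose dual is $\|\cdot\|_\star$.
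Choose $\rho_1,\rho_2$ so that $\|v\|_\star\le\rho_1\|v\|_2$ and $\|v\|_2\le\rho_2\|v\|_\star$ for all $v$.
Let $\LMO(m)$ be any measurable choice of a minimizer of $\langle m,d\rangle$ over $\|d\|\le1$; thus $\langle m,\LMO(m)\rangle=-\|m\|_\star$.
In Algorithm~\ref{alg}, all batches and Gaussian vectors are mutually independent.

\begin{algorithm}[h]
\caption{DP-Muon in a general norm \citep{gaponov2026}}
\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\mathcal X$, $\gamma>0$, $\alpha\in(0,1)$, $c>0$, $\sigma_{\rm DP}\ge0$, $B\in[n]$, $K$
\State $m_0\gets0$
\For{$k=0,\dots,K-1$}
    \State Draw a uniform $B$-element set $S_k\subseteq[n]$ and $z_k\sim\mathcal N(0,c^2\sigma_{\rm DP}^2I)$
    \State $\bar g_k\gets\frac1B\sum_{i\in S_k}\clip_c(\nabla f_i(x_k))$
    \State $m_{k+1}\gets(1-\alpha)m_k+\alpha(\bar g_k+z_k)$
    \State $x_{k+1}\gets x_k+\gamma\,\LMO(m_{k+1})$
\EndFor
\end{algorithmic}
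\end{algorithm}

\begin{assumption}
\label{as:smooth}
For all $x,y$, we have $f(x)\ge f^\star$ and $\|\nabla f(x)-\nabla f(y)\|_\star\le L\|x-y\|$.
\end{assumption}

\begin{assumption}
\label{as:var}
The bound $\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma^2$ holds at every $x$.
\end{assumption}

\section{Theory: How to Undo Clipping}

\subsection{A rescaled clipped gradient carries the original noise}

Put $\psi(u):=\min\{u,2u^2/c\}$ for $u\ge0$.

\begin{lemma}[Pointwise unclipping]
\label{lem:unclip}
For all $g,\xi\in\mathcal X$ there are $\lambda\in[\frac12,\frac32]$ and $r\in\mathcal X$ such that
\[
    s(g)\,\clip_c(g+\xi)=\lambda g+\xi+r,
    \qquad \|r\|_2\le\psi(\|\xi\|_2).
\]
\end{lemma}

The left side equals $(1+\theta)(g+\xi)$ for a scalar $\theta$.
When $\xi$ is small, $\theta g$ joins the signal and only $\theta\xi$ remains.
Otherwise all of $\theta(g+\xi)$ goes into the remainder, and this vector is never longer than $\xi$.
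The proof (Appendix~\ref{app:lemma}) does not depend on the size of $g$.

\subsection{Convergence of DP-Muon}

We keep the notation of \citet{gaponov2026}. For $\eta\in(0,1)$ and $Z\sim\mathcal N(0,I)$, set
\begin{gather*}
    \kb:=\lceil(\log2)/\alpha\rceil,\qquad T:=K-\kb,\qquad
    \Phi_0:=f(x_0)-f^\star,\qquad
    \bar\Phi:=\bigl(\sqrt{\Phi_0}+\kb\gamma\sqrt{L/2}\bigr)^2,\\
    \widetilde\sigma:=\rho_1\sigma,\qquad
    \widetilde b_c:=\rho_1\min\{\sigma,\sigma^2/c\},\qquad
    \nu=\nu_{\rm DP}(\eta):=c\,\sigma_{\rm DP}\sqrt{3\alpha}\bigl(\E\|Z\|_\star+\rho_1\sqrt{2\log(T/\eta)}\bigr).
\end{gather*}
The symbol $\E_S$ averages over the batches with $z_0,\dots,z_{K-1}$ held fixed.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:var} hold, that $T>0$, and that
\begin{equation}
\label{eq:cond}
    \frac{\rho_2L\gamma}{c}\le\frac\alpha4,
    \qquad
    \frac{10\rho_2\nu}{c}\le\frac12.
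\end{equation}
Outside an event of probability at most $\eta$ that depends only on the privacy noise,
\[
    \frac1T\sum_{k=\kb}^{K-1}\E_S\|\nabla f(x_k)\|_\star
    \le\frac{3\bar\Phi}{2\gamma T}+\frac{40L\gamma}{\alpha}+40\,\widetilde b_c
    +18\,\widetilde\sigma\sqrt{\frac\alpha B}+9\nu.
\]
\end{theorem}

Theorem~1 of \citet{gaponov2026} has the same hypotheses and the right side
\[
    \frac{2\bar\Phi}{\gamma T}+\frac{45L\gamma}{\alpha}+64\,\widetilde b_c
    +C\frac{\widetilde\sigma}{\sqrt B}\Bigl(\sqrt\alpha+\frac1{\alpha T}\Bigr)+20\nu
\]
for a universal constant $C$.
It follows term by term, with $C=18$.
The fixed-noise and calibrated rates that they deduce from it therefore follow as well.

\paragraph{Proof sketch.}
Let $g_k=\nabla f(x_k)$.
Multiplying $m_{k+1}$ by $s(g_k)$ does not change the LMO problem.
By Lemma~\ref{lem:unclip}, the result is a momentum of essentially unclipped gradients, with the usual weights multiplied by $s(g_k)/s(g_t)$.
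The first condition in~\eqref{eq:cond} keeps this ratio within $\alpha(k-t)/4$ of $1$.
Hence $s(g_k)m_{k+1}=\Lambda_kg_k+e_k$ with $\Lambda_k\ge\frac15$, and geometric sums bound $e_k$.
The descent inequality then telescopes.
Appendices~\ref{app:pre} and~\ref{app:proof} contain the complete proof.

Because Lemma~\ref{lem:unclip} is deterministic, we may also unclip past samples around the \emph{current} gradient, even though it depends on them.
This gives the following complement, which is proved in Appendix~\ref{app:free} and is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:free}
If the first condition in~\eqref{eq:cond} is omitted, Theorem~\ref{thm:main} remains true with the right side
\[
    \frac{3\bar\Phi}{2\gamma T}+45\rho_1\rho_2\frac{L\gamma}{\alpha}+115\,\widetilde b_c
    +15\,\widetilde\sigma\sqrt{\frac\alpha B}+9\nu.
\]
\end{proposition}

\subsection{Comparison with the existing proof}

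We know of no earlier proof of the theorem other than the original one.
Table~\ref{tab} shows what becomes of its main steps.
The savings come from the order of operations.
\citet{gaponov2026} average first and extract a multiplier from the mean, which leaves a fluctuation of clipped gradients to be estimated.
We extract a multiplier from each example, which leaves the raw sampling noise.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Clipping bias & Five cases, with orthogonal projections and a tail bound (Lemma~4) & One identity, grouped in two ways\\
Clipped variance & Two cases, with a Jacobian bound and a tail bound (Lemma~5) & Not needed\\
Momentum scale & Two-sided comparison of a moving average of multipliers (Lemma~6) & Lipschitz continuity of $s$\\
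Drift and noise & Bias-corrected momentum, three recursions, and a two-stage moment bound (Lemmas~7 and~8) & Geometric sums and one recursion\\
\bottomrule
\end{tabularx}
\caption{The two proofs. Lemma numbers refer to \citet{gaponov2026}.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{LMO-based methods.}
Our descent argument is that of \citet{cutkosky2020}, in the general-norm form used by \citet{pethick2025}.
\citet{kim2026} analyze private Muon with finitely many Newton--Schulz steps; their vanishing rates use moments of the uncentered gradients.

\paragraph{Clipping estimates.}
The floor $\min\{\sigma,\sigma^2/c\}$ is due to \citet{koloskova2023}, who proved it tight for clipped SGD.
Splitting at $\|\xi\|_2=c/2$ is a familiar device when $\|g\|_2\le c/2$; see, for example, \citet{gorbunov2020}.
\citet[Appendix~E]{peng2026} estimate the clipped mean and variance without a bound on $g$.
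The computation in our large-noise case is the classical one behind the angular-distance inequality of \citet{massera1958}.

\section{Conclusion and Limitations}

An LMO tolerates a random positive multiplier as well as a deterministic one.
This allows clipping to be undone before any expectation is taken, and reduces the analysis of DP-Muon to that of normalized momentum.
The scope is otherwise that of the original theorem: the LMO is exact, batches have fixed size, the filtered privacy noise must be small relative to $c$, and the clipping floor remains.
We have not optimized the constants.

\appendix

\section{Prerequisites}
\label{app:pre}

We use four standard facts, none of which involves clipping.

\paragraph{Smoothness.}
Integrating Assumption~\ref{as:smooth} along a segment gives
\begin{equation}
\label{eq:smooth}
    f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
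\end{equation}
With $x=x_0$ and $y=x_0+\tau\,\LMO(\nabla f(x_0))$, this yields $0\le\Phi_0-\tau\|\nabla f(x_0)\|_\star+L\tau^2/2$ for all $\tau\ge0$, so $\|\nabla f(x_0)\|_\star\le\sqrt{2L\Phi_0}$.
Since $\|x_{\kb}-x_0\|\le\kb\gamma$, a second use of~\eqref{eq:smooth} gives
\begin{equation}
\label{eq:runin}
    f(x_{\kb})-f^\star\le\Phi_0+\kb\gamma\sqrt{2L\Phi_0}+\tfrac L2(\kb\gamma)^2=\bar\Phi.
\end{equation}

\paragraph{The LMO step.}
If $u$ is a positive multiple of $m$, then $\langle u,\LMO(m)\rangle=-\|u\|_\star$. Hence, for every $g$,
\begin{equation}
\label{eq:lmo}
    \langle g,\LMO(m)\rangle\le-\|u\|_\star+\|u-g\|_\star\le-\|g\|_\star+2\|u-g\|_\star.
\end{equation}

\paragraph{Sampling without replacement.}
If $v_1+\dots+v_n=0$ and $S$ is a uniform $B$-element subset of $[n]$, then $\bar v:=\frac1B\sum_{i\in S}v_i$ satisfies
\begin{equation}
\label{eq:sampling}
    \E\bar v=0,\qquad \E\|\bar v\|_2^2\le\frac1{Bn}\sum_{i=1}^n\|v_i\|_2^2.
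\end{equation}
Indeed, the right side is the diagonal part of the expanded square.
The off-diagonal part is a nonnegative multiple of $\sum_{i\ne j}\langle v_i,v_j\rangle=-\sum_i\|v_i\|_2^2\le0$.

\paragraph{Gaussian concentration.}
If $F$ is $\rho$-Lipschitz for $\|\cdot\|_2$ and $Z\sim\mathcal N(0,I)$, then $\mathbb P(F(Z)\ge\E F(Z)+u)\le e^{-u^2/(2\rho^2)}$ for all $u>0$ \citep[Theorem~5.6]{boucheron2013}.

\section{DP-Muon convergence}
\label{app:proof}

From the definition of $s$,
\begin{equation}
\label{eq:lip}
    1\le s(v)\le1+\|v\|_2/c,\qquad |s(u)-s(v)|\le\|u-v\|_2/c.
\end{equation}

\subsection{Pointwise unclipping}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:unclip}]
Put $y:=g+\xi$ and $\theta:=s(g)/s(y)-1$. By~\eqref{eq:lip},
\[
    s(g)\,\clip_c(y)=(1+\theta)y,\qquad
    |\theta|\le\frac{\|\xi\|_2}{c\,s(y)}=\frac{\|\xi\|_2}{\max\{c,\|y\|_2\}}.
\]
If $\|\xi\|_2\le c/2$, take $\lambda=1+\theta$ and $r=\theta\xi$; then $|\theta|\le\frac12$ and $\|r\|_2\le\|\xi\|_2^2/c\le\psi(\|\xi\|_2)$.
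Otherwise take $\lambda=1$ and $r=\theta y$; then $\|r\|_2\le\|\xi\|_2=\psi(\|\xi\|_2)$.
\end{proof}

\subsection{The convergence bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g_k:=\nabla f(x_k)$, $s_k:=s(g_k)$, and $\xi_{k,i}:=\nabla f_i(x_k)-g_k$.

\emph{Step 1: fix the privacy noise.}
The vector $P_k:=\sum_{t=0}^k\alpha(1-\alpha)^{k-t}z_t$ is a centered isotropic Gaussian.
Its coordinate variance is at most $\alpha c^2\sigma_{\rm DP}^2$, because $\sum_{j\ge0}\alpha^2(1-\alpha)^{2j}\le\alpha$.
The function $\|\cdot\|_\star$ is $\rho_1$-Lipschitz, so Gaussian concentration and a union bound show that, with probability at least $1-\eta$, we have $\|P_k\|_\star\le\nu/\sqrt3\le\frac35\nu$ for all $\kb\le k<K$.
Fix such a realization of the noise. The batches remain independent and uniform.
By~\eqref{eq:lip} and $\rho_2\nu/c\le\frac1{20}$,
\begin{equation}
\label{eq:priv}
    \|s_kP_k\|_\star\le\tfrac35\nu\bigl(1+\rho_2\|g_k\|_\star/c\bigr)
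    \le\tfrac35\nu+\tfrac3{100}\|g_k\|_\star
    \qquad(\kb\le k<K).
\end{equation}

\emph{Step 2: unclip the momentum.}
Apply Lemma~\ref{lem:unclip} to each pair $(g_t,\xi_{t,i})$ and average over $i\in S_t$:
\[
    s_t\bar g_t=\lambda_tg_t+\xi_t+r_t,\qquad
    \lambda_t\in[\tfrac12,\tfrac32],\qquad
    \xi_t:=\frac1B\sum_{i\in S_t}\xi_{t,i}.
\]
The point $x_t$ is determined by $S_0,\dots,S_{t-1}$.
Given these batches, $\xi_t$ has mean zero and second moment at most $\sigma^2/B$, by~\eqref{eq:sampling} and Assumption~\ref{as:var}.
The same assumption and Cauchy--Schwarz give
\begin{equation}
\label{eq:res}
    \E_S\|r_t\|_\star\le\rho_1\,\E_S\frac1n\sum_{i=1}^n\psi(\|\xi_{t,i}\|_2)
    \le\rho_1\min\{\sigma,2\sigma^2/c\}\le2\widetilde b_c.
\end{equation}
Set $w_{k,t}:=\alpha(1-\alpha)^{k-t}s_k/s_t>0$.
Unrolling the momentum gives $s_km_{k+1}=\sum_{t\le k}w_{k,t}s_t\bar g_t+s_kP_k$, that is,
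\[
    s_km_{k+1}=\Lambda_kg_k+e_k,\qquad
    e_k:=\sum_{t=0}^kw_{k,t}\bigl(\lambda_t(g_t-g_k)+r_t\bigr)+N_k+s_kP_k,
\]
where $\Lambda_k:=\sum_{t=0}^kw_{k,t}\lambda_t$ and $N_k:=\sum_{t=0}^kw_{k,t}\xi_t$.

\emph{Step 3: bound the weights.}
Let $j=k-t\ge0$. Each step has length at most $\gamma$, so $\|g_k-g_t\|_\star\le L\gamma j$.
By~\eqref{eq:lip} and~\eqref{eq:cond},
\[
    |s_k/s_t-1|\le\rho_2L\gamma j/c\le\alpha j/4.
\]
Put $q:=1-3\alpha/4$. Since $1+\alpha j/4\le(1+\alpha/4)^j$ and $(1-\alpha)(1+\alpha/4)\le q$,
\begin{equation}
\label{eq:upper}
    w_{k,t}\le\alpha q^{k-t}.
\end{equation}
If $j<\kb$, then $\alpha j/4<(\log2)/4<\frac15$, so $s_k/s_t\ge\frac45$.
Keeping only these terms and using $(1-\alpha)^{\kb}\le e^{-\alpha\kb}\le\frac12$, we obtain
\begin{equation}
\label{eq:lower}
    \Lambda_k\ge\tfrac12\cdot\tfrac45\bigl(1-(1-\alpha)^{\kb}\bigr)\ge\tfrac15
    \qquad(k\ge\kb).
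\end{equation}
Both bounds hold for every sequence of batches.

\emph{Step 4: bound the error.}
We have $N_0=\alpha\xi_0$ and $N_k=(1-\alpha)(s_k/s_{k-1})N_{k-1}+\alpha\xi_k$ for $k\ge1$.
The first summand is determined by $S_0,\dots,S_{k-1}$, and its coefficient lies in $(0,q]$.
The cross term therefore has mean zero, and
\[
    \E_S\|N_k\|_2^2\le q\,\E_S\|N_{k-1}\|_2^2+\alpha^2\sigma^2/B.
\]
By induction $\E_S\|N_k\|_2^2\le4\alpha\sigma^2/(3B)$, whence $\E_S\|N_k\|_\star\le\frac65\widetilde\sigma\sqrt{\alpha/B}$.

For the sum in $e_k$, apply the triangle inequality and~\eqref{eq:upper}, and then take expectations using~\eqref{eq:res}.
Its expected dual norm is at most
\[
    \sum_{j\ge0}\alpha q^j\bigl(\tfrac32L\gamma j+2\widetilde b_c\bigr)
    \le\frac{3\alpha L\gamma}{2(1-q)^2}+\frac{2\alpha\widetilde b_c}{1-q}
    =\frac83\Bigl(\frac{L\gamma}\alpha+\widetilde b_c\Bigr).
\]
Together with~\eqref{eq:priv}, this gives, for $\kb\le k<K$,
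\begin{equation}
\label{eq:error}
    \E_S\|e_k\|_\star\le R+\tfrac3{100}\E_S\|g_k\|_\star,\qquad
    R:=\frac83\Bigl(\frac{L\gamma}\alpha+\widetilde b_c\Bigr)
    +\frac65\widetilde\sigma\sqrt{\frac\alpha B}+\frac35\nu.
\end{equation}

\emph{Step 5: telescope.}
Apply~\eqref{eq:lmo} with $u=s_km_{k+1}/\Lambda_k=g_k+e_k/\Lambda_k$.
By~\eqref{eq:smooth} and~\eqref{eq:lower},
\[
    f(x_{k+1})\le f(x_k)-\gamma\|g_k\|_\star+10\gamma\|e_k\|_\star+L\gamma^2/2
    \qquad(\kb\le k<K).
\]
Take expectations, insert~\eqref{eq:error}, and sum over $k$.
Using~\eqref{eq:runin} and $f(x_K)\ge f^\star$,
\begin{equation}
\label{eq:final}
    \frac7{10}\cdot\frac1T\sum_{k=\kb}^{K-1}\E_S\|g_k\|_\star
    \le\frac{\bar\Phi}{\gamma T}+\frac{L\gamma}2+10R.
\end{equation}
As $\alpha<1$, we have $L\gamma/2+10R\le28L\gamma/\alpha+27\widetilde b_c+12\widetilde\sigma\sqrt{\alpha/B}+6\nu$.
Multiplying by $10/7$ proves the theorem.
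\end{proof}

\section{Arbitrary stepsizes}
\label{app:free}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Keep Step~1 and fix $\kb\le k<K$.
For $t\le k$ and $i\in S_t$, apply Lemma~\ref{lem:unclip} to the pair $(g_k,\;g_t-g_k+\xi_{t,i})$.
Since $\psi$ is nonnegative and nondecreasing, $\psi(a+b)\le\psi(2a)+\psi(2b)\le2a+4\psi(b)$ for $a,b\ge0$.
Averaging over the batch and estimating as in~\eqref{eq:res}, we get
\[
    s_k\bar g_t=\lambda_{k,t}g_k+(g_t-g_k)+\xi_t+r_{k,t},\qquad
    \E_S\|r_{k,t}\|_\star\le2\rho_1\rho_2L\gamma(k-t)+8\widetilde b_c,
\]
with $\lambda_{k,t}\ge\frac12$.
Sum these identities with the deterministic weights $p_t:=\alpha(1-\alpha)^{k-t}$, which satisfy
\[
    \tfrac12\le\sum_{t\le k}p_t\le1,\qquad
    \sum_{t\le k}p_t(k-t)\le\frac1\alpha,\qquad
    \sum_{t\le k}p_t^2\le\alpha.
\]
This gives $s_km_{k+1}=\Lambda_kg_k+e_k$, where now
\[
    \Lambda_k:=\sum_{t\le k}p_t\lambda_{k,t}\ge\tfrac14,\qquad
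    e_k:=\sum_{t\le k}p_t\bigl(g_t-g_k+\xi_t+r_{k,t}\bigr)+s_kP_k.
\]
The $\xi_t$ are martingale differences, so $\E_S\|\sum_tp_t\xi_t\|_2^2\le\alpha\sigma^2/B$.
Since $\rho_1\rho_2\ge1$, the inequality in~\eqref{eq:error} holds with
\[
    R=3\rho_1\rho_2\frac{L\gamma}\alpha+8\widetilde b_c
    +\widetilde\sigma\sqrt{\frac\alpha B}+\frac35\nu.
\]
Step~5 gives~\eqref{eq:final} with this $R$, and multiplying by $10/7$ yields the stated bound.
\end{proof}

\end{document}
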